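\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sx}{\sigma_{\mathrm{exp}}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\bias}{\mathsf{b}}

\begin{document}

\title{Classical Regularity up to the Corners for Reinforcement Learning on Hypercube State Spaces via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
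\maketitle

\begin{abstract}
We study continuous-time reinforcement learning for a diffusion that is normally reflected in a hypercube. The policy gradient formula and the martingale characterization of Bo, Huang and Lu (2026) assume that the value function of a policy is smooth. We prove this from their other hypotheses, in a stronger form. In every dimension, and for correlated, state-dependent and controlled noise, the value function has a log-Lipschitz Hessian up to all edges and corners before the terminal time. This modulus is optimal. The result follows from a Schauder theorem for non-divergence parabolic equations with the Neumann condition on every face, valid for all H\"older exponents. We deduce a martingale characterization for continuous candidates on which no boundary condition is imposed. Under additional conditions satisfied by standard neural policies and smooth models, we also improve the error of discretely sampled exploratory control from $h^{1/2}+\sx$ to $h\log(1/h)+\sx^2$, where $h$ is the mesh and $\sx$ is the exploration scale. If the volatility is uncontrolled, the rate $h+\sx^2$ holds for the trajectories themselves.
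\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning (RL) in continuous time treats the environment as a controlled diffusion with unknown coefficients. After the exploratory formulation of \citet{wzz20}, \citet{jz22,jz23} showed that value functions and advantage rates can be identified by martingale conditions along observed trajectories. \citet{cgz25} carried this approach over to the deterministic policy gradients of \citet{sil14}. The cost of executing a stochastic policy on a time grid was quantified by \citet{joz25}, who obtained weak order one for regular coefficients. These works concern diffusions in the whole space, where the smoothness needed for It\^o's formula can be supplied by classical Schauder theory. For uncontrolled volatility, \citet{abcp26} treat nonsmooth value functions through backward stochastic equations.

Storage and queueing systems have bounded states. To cover them, \citet{bhl26} developed deterministic policy gradients for diffusions that are normally reflected in a hypercube. They proved a gradient formula (their Proposition~4.1), a martingale characterization (Theorem~4.2) and half-order bounds on the sampling error (Theorem~5.1 and Corollary~5.2). The first two results depend on their Assumption~3.4. It postulates that the value function is $C^{1,2}$ in the interior and $C^1$ in space up to the boundary, with a Hessian whose supremum is integrable in time. They point out that no general regularity theorem is available for this problem.

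The difficulty comes from correlated noise at the corners. If the covariance matrix is not diagonal, even reflection across a face produces discontinuous coefficients. Moreover, in coordinates where the noise is isotropic, the reflection is oblique and some dihedral angles are obtuse.

The closest earlier result is due to \citet{bhy23}. For constant coefficients on an orthant, they construct solutions that are $C^{1,2}$ in the open orthant and continuous on its closure. Viscosity solutions on domains with corners go back to \citet{di91b}, and first derivatives of reflected flows were studied by \citet{dz05} and \citet{lr19}. \citet{bds24} consider fully nonlinear elliptic Neumann problems in convex cones. \citet{el26} prove elliptic $C^{2,\alpha}$ regularity for the conormal problem in non-obtuse polyhedra, a setting that excludes our problem when the noise is correlated. For non-divergence parabolic equations in orthant-shaped wedges, the $L^2$ Hessian estimate of \citet{dk13} allows a Neumann condition on one face.

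This paper proves the missing regularity theorem and uses it to strengthen the results of \citet{bhl26}. Our contributions are the following.
\begin{itemize}
\item[(i)] We establish Schauder estimates on the closed hypercube for every H\"older exponent, with no restriction on the correlations and no compatibility condition on the terminal data (Theorem~\ref{thm:schauder}). In particular, Assumption~3.4 of \citet{bhl26} always holds under their Assumptions~3.1--3.3, and the Hessian is log-Lipschitz up to the corners (Theorem~\ref{thm:main}).
\item[(ii)] We remove three hypotheses from the martingale characterization: smoothness of the true value function, smoothness of the candidate, and the Neumann condition on the candidate (Theorem~\ref{thm:mart}). All three become conclusions. We also upgrade G\^ateaux differentiability in the policy parameter to continuous differentiability.
\item[(iii)] For coefficients that are smooth in the action and policies that are differences of convex functions, we double the order of the sampling error in the mesh, up to a logarithm for controlled volatility. The order in the exploration scale also doubles when the policy avoids the boundary of the action set (Theorems~\ref{thm:strong} and~\ref{thm:weak}).
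\end{itemize}

The key step is a bound on three derivatives of the semigroup of correlated reflected Brownian motion. Its first derivatives and mixed second derivatives evolve by killed semigroups, which we estimate by coupling. This controls every third derivative except the pure ones, and these are handled by an occupation time estimate along the same coupling. We use three known ideas: the formula for the derivative of the reflected flow \citep{dz05,bhy23}, coupling by change of measure \citep{atw06}, and the passage from semigroup bounds to Schauder estimates \citep{dl95}.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:reg} proves the regularity theorem. Section~\ref{sec:pg} treats the policy gradient and the martingale characterization. Section~\ref{sec:samp} estimates the sampling error. Section~\ref{sec:ex} gives examples on sharpness.

\section{Problem Formulation}\label{sec:model}

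This section recalls the model and fixes notation. After a translation, the state space is $Q=\prod_{i=1}^n[0,\ell_i]$, with interior $Q^\circ$. Put
\[
d_i(x):=\min\{x_i,\ell_i-x_i\},\qquad \Gamma_i:=\{x\in Q:d_i(x)=0\}.
\]
The action set $A\subset\R^d$ is convex and compact. A control is a progressively measurable $A$-valued process $(a_s)$. The state started from $(t,x)$ solves
\begin{equation}\label{eq:rsde}
\dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s+\dd K^-_s-\dd K^+_s,\qquad X_s\in Q.
\end{equation}
Here $W$ is a Brownian motion. The regulators $K^{-,i}$ and $K^{+,i}$ are continuous, nondecreasing and zero at time $t$. They grow only when $X^i=0$ and $X^i=\ell_i$, respectively. We write $\Sigma:=\sigma\sigma^\top$ and $|K|:=\sum_i(K^{-,i}+K^{+,i})$.

For a policy $\mu_\phi:[0,T]\times Q\to A$ with parameter $\phi\in\R^k$, let $X^\phi$ be the state under the feedback $a_s=\mu_\phi(s,X_s)$. With discount rate $\beta\ge0$, its value is
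\begin{equation}\label{eq:value}
V^\phi(t,x):=\E_{t,x}\Big[\int_t^Te^{-\beta(s-t)}r\big(s,X^\phi_s,\mu_\phi(s,X^\phi_s)\big)\dd s+e^{-\beta(T-t)}g(X^\phi_T)\Big].
\end{equation}

The Skorokhod map of $Q$ acts coordinatewise. It is Lipschitz in the supremum norm, with a constant independent of the side lengths \citep{di91a,klrs07}. This gives strong well-posedness under the assumptions of the next section. For
\[
\psi(x):=\sum_{i=1}^n(x_i-\ell_i/2)^2/\ell_i,
\]
the regulator term in It\^o's formula for $\psi(X_s)$ is $-\dd|K|_s$. For bounded $b$ and $\sigma$, these two facts yield
\begin{equation}\label{eq:mom}
\Big\|\sup_{s\le s''\le s'}|X_{s''}-X_s|\Big\|_{L^p}+\big\||K|_{s'}-|K|_s\big\|_{L^p}\le C_p\sqrt{s'-s},\qquad p<\infty.
\end{equation}

For $\gamma\in(0,1]$, let $[f]_\gamma$ be the H\"older seminorm on $Q$, and let $\|f\|_\gamma:=\|f\|_\infty+[f]_\gamma$. Membership in $C^{1,2}(I\times Q)$ includes continuity of the derivatives up to all of $\partial Q$. The \emph{Neumann condition} means that $\partial_iu=0$ on $\Gamma_i$ for every $i$. We write $\widetilde u$ for the extension of $u$ to $\R^n$ by successive even reflections. If $u\in C^{1,2}(I\times Q)$ satisfies the Neumann condition, then $\partial_{ij}u=0$ on $\Gamma_i$ for $j\ne i$. Hence $\widetilde u\in C^{1,2}$, and It\^o's formula applies to $u(s,X_s)$ with no regulator term.

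\section{Regularity for the Neumann Bellman Equation on Hypercube}\label{sec:reg}

In this section we show that $V^\phi$ is a classical solution on the closed hypercube. The following conditions are Assumptions~3.1--3.3 of \citet{bhl26}. They are in force throughout the paper.

\begin{assumption}[Coefficients]\label{as:coef}
The functions $b,\sigma,r$ are continuous on $[0,T]\times Q\times A$ and Lipschitz in $(x,a)$, uniformly in $t$. The function $g$ is Lipschitz.
\end{assumption}

\begin{assumption}[Policy]\label{as:pol}
The policy is jointly continuous in $(\phi,t,x)$. It is Lipschitz in $(t,x)$, uniformly for $\phi$ in compact sets.
\end{assumption}

\begin{assumption}[Ellipticity]\label{as:ell}
For some $\kappa>0$, we have $\Sigma\ge\kappa I$ on $[0,T]\times Q\times A$.
\end{assumption}

Define $\omega_\gamma(\delta):=\delta^\gamma$ for $\gamma<1$ and $\omega_1(\delta):=\delta\log(e+1/\delta)$. Let
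\[
\mathcal L^a[\varphi]:=\partial_t\varphi+b(t,x,a)^\top\nabla\varphi+\tfrac12\Tr[\Sigma(t,x,a)\nabla^2\varphi]-\beta\varphi.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:coef}--\ref{as:ell} hold. Then $V^\phi\in C^{1,2}([0,T)\times Q)\cap C([0,T]\times Q)$. It is the unique function in this class that satisfies the Neumann condition for $t<T$ and
\begin{equation}\label{eq:bell}
\mathcal L^{\mu_\phi(t,x)}[V^\phi](t,x)+r(t,x,\mu_\phi(t,x))=0\ \text{ on }[0,T)\times Q,\qquad V^\phi(T,\cdot)=g.
\end{equation}
For $t<T$ and $y,z\in Q$,
\begin{gather}
\|\nabla V^\phi(t)\|_\infty+\sqrt{T-t}\,\|\nabla^2V^\phi(t)\|_\infty\le C,\label{eq:est1}\\
|\nabla^2V^\phi(t,y)-\nabla^2V^\phi(t,z)|\le C\Big(\frac{\omega_1(|y-z|)}{\sqrt{T-t}}+\frac{|y-z|}{T-t}\Big),\label{eq:est2}
\end{gather}
where $C$ is uniform for $\phi$ in compact sets.
\end{theorem}

In particular, Assumption~3.4 of \citet{bhl26} holds with the majorant $\Psi(t)=C(T-t)^{-1/2}$. In the next two subsections, $\Sigma$ and $b$ denote generic coefficients without an action argument.

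\subsection{Derivative estimates for state-independent covariance}

Let $\Sigma(s)$ be symmetric and continuous in time, with $\kappa I\le\Sigma(s)\le\Lambda I$. Put $B_s:=\int_0^s\Sigma^{1/2}\dd W$, where $W$ is $n$-dimensional. Let $X^{t,x}$ be the reflection in $Q$ of $x+B_\cdot-B_t$, and set $P_{t,s}f(x):=\E f(X^{t,x}_s)$.

\begin{proposition}\label{prop:model}
Let $t<s$, and let $w:Q\to(0,\infty)$ satisfy
\[
w(y)\le\big(1+|x-y|/\sqrt{s-t}\big)w(x),\qquad x,y\in Q.
\]
If $f\in C(Q)$ and $|f|\le w$, then $P_{t,s}f\in C^2(Q)$ has a Lipschitz Hessian, and
\[
|\nabla^lP_{t,s}f|\le C(n,\kappa,\Lambda)\,(s-t)^{-l/2}\,w,\qquad l=1,2,3.
\]
For $l=3$ the bound holds almost everywhere.
\end{proposition}

No constant in the proof will depend on the side lengths. By Brownian scaling we may therefore work on the time interval $[0,1]$, with $w(y)\le(1+|x-y|)w(x)$. The Lipschitz property of the Skorokhod map then gives
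\begin{equation}\label{eq:w}
\Big\|\sup_{t\le s\le1}w(X^{t,x}_s)\Big\|_{L^2}\le Cw(x).
\end{equation}

\begin{lemma}[Coupling]\label{lem:coup}
Let $t\le3/4$ and $0<\delta\le1$. Suppose that $x$ and $x'=x+\delta e_i$ lie in $Q$, and put $X=X^{t,x}$. There are a process $X'$, a stopping time $\theta\le t+1/8$ and a probability $\PP'=Z\cdot\PP$ with the following properties.
\begin{itemize}
\item[(a)] Under $\PP'$, the process $X'$ solves the equation of $X^{t,x'}$, driven by a Brownian motion of the same filtration. Moreover, $\|Z-1\|_{L^2}\le C\delta$.
\item[(b)] We have $X'^j=X^j$ for $j\ne i$, $|X'-X|\le\delta$ and $X'_\theta=X_\theta$.
\item[(c)] For each of $X$ and $X'$, the sum of the two $i$-th regulators at time $\theta$ is at most $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X'$ be the reflection of $x'+B_s-B_t-8\delta(s-t)e_i$ until the first time $\theta$ at which it meets $X$. Put $X'=X$ afterwards. The coordinates $j\ne i$ agree. Before $\theta$ we have $X'^i>X^i$, so $K^{+,i}$ and $K'^{-,i}$ do not grow. Thus
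\begin{equation}\label{eq:gap}
0\le X'^i_s-X^i_s=\delta-8\delta(s-t)-K^{-,i}_s-K'^{+,i}_s,\qquad s\le\theta.
\end{equation}
This gives $\theta\le t+1/8$, (b) and (c). Let $Z$ be the stochastic exponential of $\int_t^\cdot8\delta(\Sigma^{-1/2}e_i)^\top\dd W$ at time $\theta$. Girsanov's theorem and $\E Z^2\le e^{8\delta^2/\kappa}$ give (a).
\end{proof}

Let $\tau_i:=\inf\{s\ge t:X_s\in\Gamma_i\}$. For $S\subset\{1,\dots,n\}$, put $\tau_S:=\min_{i\in S}\tau_i$, with $\tau_\emptyset=\infty$. Define the killed semigroup
\[
P^S_{t,s}f(x):=\E\big[f(X^{t,x}_s)\one_{\{\tau_S>s\}}\big].
\]

\begin{lemma}[Killed semigroups]\label{lem:kill}
Let $f$ be Borel with $|f|\le w$, and let $t+1/4\le s\le1$. Then $P^S_{t,s}f$ is Lipschitz on $Q$, vanishes on $\Gamma_i$ for $i\in S$, and satisfies $|\nabla P^S_{t,s}f|\le Cw$ a.e.
\end{lemma}

\begin{proof}
Write $v(t',y):=P^S_{t',s}f(y)$. By \eqref{eq:w}, $|v|\le Cw$. Let $i\in S$, and start the process from $(t',y)$ with $t'\le t+1/8$. The reflection principle gives $\PP(\tau_i>t'+\eta)\le d_i(y)/\sqrt{\kappa\eta}$. Hence $\PP(\tau_i>s)\le Cd_i(y)$. Integrating the same bound in $\eta$ and using Doob's inequality,
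\[
\E|X_{s\wedge\tau_i}-y|^2\le C\,\E[s\wedge\tau_i-t']\le Cd_i(y).
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:decay}
|v(t',y)|\le w(y)\,\E\big[(1+|X_{s\wedge\tau_i}-y|)\one_{\{\tau_i>s\}}\big]\le Cw(y)d_i(y).
\end{equation}

Next take any direction $i$ and the coupling of Lemma~\ref{lem:coup}. Let $\vartheta:=\theta\wedge\tau_S\wedge\tau'_S$, where $\tau_S'$ refers to $X'$. The strong Markov property under $\PP$ and $\PP'$ gives
\[
v(t,x')-v(t,x)=\E\big[(Z-1)v(\vartheta,X'_\vartheta)\big]+\E\big[v(\vartheta,X'_\vartheta)-v(\vartheta,X_\vartheta)\big].
\]
The first term is bounded by $C\delta w(x)$, by (a), (b) and \eqref{eq:w}. The second integrand vanishes if $\vartheta=\theta$. It also vanishes if $\vartheta$ is a hitting time of $\Gamma_j$ with $j\in S\setminus\{i\}$, since both points then lie on $\Gamma_j$. In the remaining case, $i\in S$ and both points are within $\delta$ of $\Gamma_i$, so \eqref{eq:decay} applies. Hence $|v(t,x')-v(t,x)|\le C\delta w(x)$.
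\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
By uniform approximation and the Arzel\`a--Ascoli theorem, we may assume that $f$ is smooth. Put $u(t,\cdot):=P_{t,1}f$, which is continuous on $[0,1]\times Q$.

\emph{Step 1: all derivatives except $\partial_i^3u$.} The coordinate $X^i$ and the time $\tau_i$ depend on $x$ only through $x_i$. For $x\in Q^\circ$ we claim that
\[
\partial_{x_i}X^i_1=\one_{\{\tau_i>1\}}\quad\text{a.s.}
\]
On $\{\tau_i>1\}$, nearby paths are not reflected in coordinate $i$. On $\{\tau_i<1\}$, an $i$-th regulator is a.s.\ positive at time $1$, by the oscillation of $B^i$ after $\tau_i$. The identity \eqref{eq:gap}, without the added drift, shows that all sufficiently close paths have merged with $X^i$ by then. Since $\PP(\tau_i=1)=0$, the claim follows.

The map $x_i\mapsto X^i_1$ is $1$-Lipschitz. Dominated convergence therefore gives, in $Q^\circ$,
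\begin{equation}\label{eq:inter}
\partial_iu(t)=P^{\{i\}}_{t,1}\partial_if,\qquad \partial_{ij}u(t)=P^{\{i,j\}}_{t,1}\partial_{ij}f\quad(i\ne j).
\end{equation}
For $t\le3/4$ the right sides are Lipschitz on $Q$, by Lemma~\ref{lem:kill} with a constant weight. They vanish on $\Gamma_i$ and on $\Gamma_i\cup\Gamma_j$, respectively. The semigroup property turns \eqref{eq:inter} into
\[
\partial_iu(t)=P^{\{i\}}_{t,3/4}\big[\partial_iu(3/4)\big],\qquad \partial_{ij}u(t)=P^{\{i,j\}}_{t,1/2}\big[\partial_{ij}u(1/2)\big],\qquad t\le1/2.
\]
Apply Lemma~\ref{lem:kill} first to $u$ and then to these two identities. We obtain, successively,
\begin{equation}\label{eq:three}
|\nabla u(t)|\le Cw\ \ (t\le\tfrac34),\qquad|\nabla^2u(t)|\le Cw\ \ (t\le\tfrac12),\qquad|\nabla\partial_{ij}u(t)|\le Cw\ \ (t\le\tfrac14,\ i\ne j).
\end{equation}

\emph{Step 2: the equation for the even extension.} Let $\varphi\in C_c^\infty(Q^\circ)$. On its support, the Markov property and a Gaussian tail bound give
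\[
u(t,x)=\E\,\widetilde u(t+\eta,x+B_{t+\eta}-B_t)+O(\eta^2).
\]
Integrate against $\varphi$, transfer the translation to $\varphi$, and let $\eta\downarrow0$. This shows that $\partial_tu+\frac12\Tr[\Sigma\nabla^2u]=0$ in the sense of distributions in the interior. By \eqref{eq:three} and the Neumann condition, $\widetilde u$ thus has bounded weak derivatives $\partial_t\widetilde u$ and $\nabla^2\widetilde u$ for $t\le1/4$.

Let $\pi:\R^n\to Q$ be the folding map, so that $\widetilde u=u\circ\pi$, and let $\epsilon_j:=\partial_j\pi_j\in\{\pm1\}$. Then, almost everywhere,
\[
\partial_t\widetilde u+\tfrac12\Tr[\Sigma\nabla^2\widetilde u]=R:=\tfrac12\sum_{j\ne l}(\epsilon_j\epsilon_l-1)\Sigma_{jl}\,(\partial_{jl}u)\circ\pi.
\]
The mixed derivatives are jointly continuous, since they are equi-Lipschitz in space and $u$ is continuous. The sign $\epsilon_j$ jumps only where $\pi\in\Gamma_j$, and $\partial_{jl}u$ vanishes there. Hence $R$ is continuous, and $R=0$ on $Q$.

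Fix $i$ and $\delta<\min\{1,\ell_i/2\}$. On a copy of $Q$ adjacent to $Q$ across $\Gamma_i$, only the terms with $i\in\{j,l\}$ are present in $R$. They vanish on $\Gamma_i$, so \eqref{eq:three} gives
\begin{equation}\label{eq:R}
|R(s,y\pm\delta e_i)|\le C\delta\,w(y)\one_{\{d_i(y)<\delta\}},\qquad y\in Q,\ s\le1/4.
\end{equation}

\emph{Step 3: the derivative $\partial_i^3u$.} Put
\[
\mathcal D\varphi(y):=\delta^{-2}\big(\varphi(y+\delta e_i)-2\varphi(y)+\varphi(y-\delta e_i)\big),\qquad U:=\mathcal D\widetilde u.
\]
By \eqref{eq:three}, $|U|\le Cw$ on $[0,1/4]\times Q$. The function $U$ is even across every face. Its spatial mollifications by a radial kernel are therefore $C^{1,2}$ functions satisfying the Neumann condition. Take the coupling of Lemma~\ref{lem:coup} with $t=0$. Applying It\^o's formula to the mollifications and passing to the limit, we get
\begin{equation}\label{eq:dynkin}
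U(0,x)=\E\,U(\theta,X_\theta)-\E\int_0^\theta\mathcal DR(s,X_s)\dd s.
\end{equation}

To bound the integral, let $O:=\int_0^\theta\one_{\{d_i(X_s)<\delta\}}\dd s$. Regard $\chi:=\frac12((\delta-d_i)^+)^2$ as a function of $x_i$, and put $M:=\int_0^\theta\chi'(X^i_s)\dd B^i_s$. The It\^o--Tanaka formula and Lemma~\ref{lem:coup}(c) give
\[
\frac\kappa2O\le\frac{\delta^2}2+\delta\big(K^{-,i}_\theta+K^{+,i}_\theta\big)-M\le\frac32\delta^2-M.
\]
Thus $\E O\le C\delta^2$. Consequently $\E M^2\le\Lambda\delta^2\,\E O\le C\delta^4$, and then $\|O\|_{L^2}\le C\delta^2$. By \eqref{eq:R} and \eqref{eq:w}, the last term of \eqref{eq:dynkin} is bounded by
\[
C\delta^{-1}\Big\|\sup_sw(X_s)\Big\|_{L^2}\|O\|_{L^2}\le C\delta w(x).
\]

The same argument applies to $X'$ under $\PP'$. Since $X'_\theta=X_\theta$, it follows that
\[
|U(0,x+\delta e_i)-U(0,x)|\le\big|\E[(Z-1)U(\theta,X_\theta)]\big|+C\delta w(x)\le C\delta w(x).
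\]
Divide by $\delta$ and let $\delta\downarrow0$ in the sense of distributions. This gives $|\partial_i^3u(0)|\le Cw$, which together with \eqref{eq:three} proves the proposition.
\end{proof}

We will use the proposition in the following form. Suppose that $F\in C(Q)$ satisfies $|F(x)-F(z)|\le L|x-z|^\gamma$ for one point $z\in Q$ and all $x\in Q$, where $\gamma\in(0,1]$. Take $f=F-F(z)$ and $w(x)=L(\sqrt{s-t}+|x-z|)^\gamma$. Then
\begin{align}
|\nabla^lP_{t,s}F(z)|&\le CL(s-t)^{(\gamma-l)/2},&&l=1,2,\label{eq:pt1}\\
|\nabla^2P_{t,s}F(y)-\nabla^2P_{t,s}F(z)|&\le CL|y-z|(s-t)^{(\gamma-3)/2},&&|y-z|\le\sqrt{s-t}.\label{eq:pt2}
\end{align}

\subsection{Schauder estimates on the hypercube}

We now allow the coefficients to depend on the state.

\begin{theorem}\label{thm:schauder}
Let $\gamma\in(0,1]$. Let $\Sigma,b,f$ be continuous on $[0,T]\times Q$ and $\gamma$-H\"older in $x$, uniformly in $t$, with $\Sigma$ symmetric and $\Sigma\ge\kappa I$. Let $g$ be Lipschitz. Then
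\begin{equation}\label{eq:pde}
\partial_tu+\mathcal Au+f=0,\qquad u(T,\cdot)=g,\qquad\mathcal Au:=\tfrac12\Tr[\Sigma\nabla^2u]+b^\top\nabla u,
\end{equation}
has a unique solution in $C^{1,2}([0,T)\times Q)\cap C([0,T]\times Q)$ that satisfies the Neumann condition for $t<T$. With $N:=\|g\|_1+\sup_t\|f(t)\|_\gamma$, we have
\begin{gather}
\|u(t)\|_1+\sqrt{T-t}\,\|\nabla^2u(t)\|_\infty\le CN,\label{eq:s1}\\
|\nabla^2u(t,y)-\nabla^2u(t,z)|\le CN\Big(\frac{\omega_\gamma(|y-z|)}{\sqrt{T-t}}+\frac{|y-z|}{T-t}\Big).\label{eq:s2}
\end{gather}
The constant depends only on $Q,T,\gamma,\kappa$ and $\sup_t(\|\Sigma(t)\|_\gamma+\|b(t)\|_\gamma)$.
\end{theorem}

\begin{proof}
Let $0<\nu\le\gamma$ with $\nu<1$. Let $\mathcal Y^\nu$ be the Banach space of continuous functions on $[0,T]\times Q$ for which $\sup_t\|\cdot\|_\nu$ is finite. Let $\mathcal X^\nu$ be the Banach space of $u\in C^{1,2}([0,T]\times Q)$ that satisfy the Neumann condition and have $u,\partial_tu,\nabla u,\nabla^2u\in\mathcal Y^\nu$. In Steps 1 and 2 we assume that $u\in\mathcal X^\nu$ solves \eqref{eq:pde}, and we normalize $N=1$.

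\emph{Step 1: proof of \eqref{eq:s1}.} For $z\in Q$, let $P^z$ be the semigroup of the previous subsection with covariance $\Sigma(\cdot,z)$. It\^o's formula gives
\begin{equation}\label{eq:duh}
u(t)=P^z_{t,T}g+\int_t^TP^z_{t,s}F^z(s)\dd s,\qquad F^z:=\tfrac12\Tr\big[(\Sigma-\Sigma(\cdot,z))\nabla^2u\big]+b^\top\nabla u+f.
\end{equation}
Since $F^z\in\mathcal Y^\nu$, estimate \eqref{eq:pt1} allows two spatial differentiations under the integral, with $z$ held fixed.

Put $m(s):=\|\nabla^2u(s)\|_\infty$. The Neumann condition implies $\|\nabla u(s)\|_\infty\le Cm(s)$. Hence
\begin{equation}\label{eq:Fz}
|F^z(s,x)-F^z(s,z)|\le C(1+m(s))|x-z|^\gamma.
\end{equation}
Evaluate the Hessian of \eqref{eq:duh} at $z$, apply \eqref{eq:pt1}, and take the supremum over $z$:
\[
m(t)\le C(T-t)^{-1/2}+C\int_t^T(s-t)^{\gamma/2-1}m(s)\dd s.
\]
The singular Gronwall inequality \citep[Lemma~7.1.1]{hen81} gives $m(t)\le C(T-t)^{-1/2}$. Then \eqref{eq:duh} bounds $u$, and \eqref{eq:pt1} yields
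\[
|\nabla u(t,z)|\le C+C\int_t^T(s-t)^{(\gamma-1)/2}(T-s)^{-1/2}\dd s\le C.
\]

\emph{Step 2: proof of \eqref{eq:s2}.} Put $\delta:=|y-z|$ and
\[
H:=\sup_{t<T}(T-t)^{(1+\nu)/2}[\nabla^2u(t)]_\nu<\infty.
\]
If $\delta^2>(T-t)/2$, then \eqref{eq:s2} follows from Step 1. Otherwise we compare the Hessians of \eqref{eq:duh} at $y$ and $z$, using $P^z$ at both points.

By \eqref{eq:pt2}, the terminal term contributes at most $C\delta/(T-t)$. By \eqref{eq:pt2} and \eqref{eq:Fz}, the times $s\ge t+\delta^2$ contribute at most
\[
C\delta\int_{t+\delta^2}^T(s-t)^{(\gamma-3)/2}(T-s)^{-1/2}\dd s\le C\frac{\omega_\gamma(\delta)}{\sqrt{T-t}}+C\frac\delta{T-t},
\]
as one sees by splitting the integral at $(T+t)/2$.

For $s<t+\delta^2$ we have $T-s\ge(T-t)/2$, and we bound the two Hessians separately by \eqref{eq:pt1}. At $z$ we use \eqref{eq:Fz}. At $y$ we write
\[
F^z=F^y+\tfrac12\Tr\big[(\Sigma(\cdot,y)-\Sigma(\cdot,z))\nabla^2u\big].
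\]
The first summand satisfies \eqref{eq:Fz} at $y$. The second has $\nu$-seminorm at most $C\delta^\gamma H(T-t)^{-(1+\nu)/2}$. Integrating in $s$ and adding the contributions, we find
\begin{equation}\label{eq:absorb}
|\nabla^2u(t,y)-\nabla^2u(t,z)|\le C\frac{\omega_\gamma(\delta)}{\sqrt{T-t}}+C\frac\delta{T-t}+\frac{C_1H\delta^{\gamma+\nu}}{(T-t)^{(1+\nu)/2}}.
\end{equation}

Choose $\delta_0$ with $C_1\delta_0^\gamma\le1/2$, and multiply the left side of \eqref{eq:absorb} by $(T-t)^{(1+\nu)/2}\delta^{-\nu}$. If $\delta\le\delta_0$ and $\delta^2\le(T-t)/2$, the result is at most $C+H/2$. In all other cases it is at most $C$, by Step 1. Thus $H\le C$. Since $\delta^2\le T-t$, the last term of \eqref{eq:absorb} is then at most $C\delta^\gamma(T-t)^{-1/2}$. This proves \eqref{eq:s2}.

\emph{Step 3: existence.} Fix $\nu=\gamma/2$, and let $\mathcal X_0^\nu:=\{u\in\mathcal X^\nu:u(T)=0\}$. Consider the bounded operators
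\[
\mathcal T_\lambda:=\partial_t+\lambda\mathcal A+\tfrac{1-\lambda}2\Delta:\ \mathcal X_0^\nu\to\mathcal Y^\nu,\qquad\lambda\in[0,1].
\]
For $u\in\mathcal X_0^\nu$, extend $u$ and $\mathcal T_\lambda u$ by zero to $(T,T+1]$, and keep the coefficients constant in time there. Steps 1 and 2 use the equation only through \eqref{eq:duh}, which remains valid with horizon $T+1$. Apply them with both exponents equal to $\nu$, and read off $\partial_tu$ from the equation. This gives $\|u\|_{\mathcal X^\nu}\le C\|\mathcal T_\lambda u\|_{\mathcal Y^\nu}$, uniformly in $\lambda$.

The operator $\mathcal T_0$ is onto. Indeed, for $f\in\mathcal Y^\nu$, the whole-space heat potential of $\widetilde f$ is $C^{1,2}$, and its derivatives are $\nu$-H\"older in space uniformly in time \citep{fri64,bra69}. It is also even across every face. By the method of continuity \citep[Theorem~5.2]{gt01}, $\mathcal T_1$ is onto. Subtracting $g$, we can therefore solve \eqref{eq:pde} in $\mathcal X^\nu$ whenever $g$ is smooth and satisfies the Neumann condition.

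For Lipschitz $g$, radial mollifications of $\widetilde g$ are data of this kind. They converge uniformly to $g$, with bounded Lipschitz norms. The corresponding solutions satisfy \eqref{eq:s1}, \eqref{eq:s2} and $|\partial_tu|\le CN(T-t)^{-1/2}$. A subsequence therefore converges uniformly on $[0,T]\times Q$. By interpolation, the gradients and Hessians converge uniformly on $[0,T']\times Q$ for each $T'<T$. By the equation, so do the time derivatives. The limit is the required solution.

\emph{Step 4: uniqueness.} Let $u$ be a solution with zero data. Put $\Phi:=u-\varepsilon\psi-\varepsilon C_0(T-t)$, where $C_0>\sup|\mathcal A\psi|$. For $t<T$, its inward derivative on each face equals $\varepsilon$, and $(\partial_t+\mathcal A)\Phi>0$. Hence $\Phi$ can attain its maximum only at $t=T$. Letting $\varepsilon\downarrow0$ gives $u\le0$, and the same holds for $-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
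The closed-loop coefficients are continuous and Lipschitz in $x$, with bounds that are uniform for $\phi$ in compact sets. Apply Theorem~\ref{thm:schauder} with $\gamma=1$, source $e^{-\beta t}r(t,x,\mu_\phi(t,x))$ and terminal value $e^{-\beta T}g$. Use It\^o's formula for $u(s,X^\phi_s)$ on $[t,T']$ and let $T'\uparrow T$. Comparison with \eqref{eq:value} gives $u=e^{-\beta t}V^\phi$.
\end{proof}

\section{Consequences for Policy Gradient and Martingales}\label{sec:pg}

This section applies Theorem~\ref{thm:main} to policy improvement and policy evaluation. The advantage rate is
\[
q_\phi(t,x,a):=\mathcal L^a[V^\phi](t,x)+r(t,x,a).
\]
By Theorem~\ref{thm:main}, it is continuous on $[0,T)\times Q\times A$ and bounded by $C(T-t)^{-1/2}$. It vanishes at $a=\mu_\phi(t,x)$, including at boundary points. Since $\nabla V^\phi$ is bounded, It\^o's formula shows that
\begin{equation}\label{eq:truemart}
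e^{-\beta s}V^\phi(s,X_s)+\int_t^se^{-\beta s'}(r-q_\phi)(s',X_{s'},a_{s'})\dd s',\qquad s\in[t,T],
\end{equation}
is a martingale for every initial point and every control.

\subsection{Continuous differentiability in the policy parameter}

The additional hypothesis in the next statement is Assumption~4.1 of \citet{bhl26}. The derivation of the formula follows their argument and that of \citet{cgz25}.

\begin{proposition}\label{prop:dpg}
Suppose that $\nabla_ab$, $\nabla_a\Sigma$, $\nabla_ar$ and $\nabla_\phi\mu_\phi$ exist and are jointly continuous. Then $\phi\mapsto V^\phi(t,x)$ is of class $C^1$ for every $(t,x)\in[0,T]\times Q$, and
\[
\nabla_\phi V^\phi(t,x)=\E_{t,x}\int_t^Te^{-\beta(s-t)}\Xi_\phi(s,X^\phi_s)\dd s,
\]
where $\Xi_\phi(s,y):=\nabla_\phi\mu_\phi(s,y)^\top\nabla_aq_\phi(s,y,\mu_\phi(s,y))$.
\end{proposition}

\begin{proof}
Taking expectations in \eqref{eq:truemart} under the policy $\mu_{\phi'}$ gives
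\begin{equation}\label{eq:diff}
V^{\phi'}(t,x)-V^\phi(t,x)=\E_{t,x}\int_t^Te^{-\beta(s-t)}q_\phi\big(s,X^{\phi'}_s,\mu_{\phi'}(s,X^{\phi'}_s)\big)\dd s.
\end{equation}
By \eqref{eq:est1}, $\sqrt{T-s}\,\nabla_aq_\phi$ is bounded and equicontinuous in $a$. Hence, uniformly in $(s,y)$ as $\phi'\to\phi$,
\[
q_\phi(s,y,\mu_{\phi'}(s,y))=\Xi_\phi(s,y)^\top(\phi'-\phi)+(T-s)^{-1/2}\,o(|\phi'-\phi|).
\]
The Lipschitz property of the Skorokhod map and Gronwall's inequality give $X^{\phi'}_s\to X^\phi_s$ in $L^2$. Dominated convergence now yields Fr\'echet differentiability and the formula.

By \eqref{eq:diff}, $V^{\phi'}\to V^\phi$ uniformly. Interpolation with \eqref{eq:est2} upgrades this to convergence in $C^2(Q)$ at each $s<T$. Thus $\Xi_{\phi'}(s,\cdot)\to\Xi_\phi(s,\cdot)$ uniformly, with the integrable majorant $C(T-s)^{-1/2}$. The gradient is therefore continuous in $\phi$.
\end{proof}

\subsection{Martingale characterization without boundary conditions}

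We next show that the martingale property alone forces a continuous candidate to be smooth and to satisfy the Neumann condition.

\begin{theorem}\label{thm:mart}
Consider pairs $\widehat V\in C([0,T]\times Q)$ and $\widehat q\in C([0,T)\times Q\times A)$ such that
\[
\widehat V(T,\cdot)=g,\qquad\widehat q(t,x,\mu_\phi(t,x))=0\ \text{ on }[0,T)\times Q^\circ.
\]
For an initial point $(t,x)$ and a control, define
\[
\widehat M_s:=e^{-\beta s}\widehat V(s,X_s)+\int_t^se^{-\beta s'}(r-\widehat q)(s',X_{s'},a_{s'})\dd s',\qquad s\in[t,T).
\]
\begin{itemize}
\item[(i)] The pair $(V^\phi,q_\phi)$ belongs to this class. For this pair, $\widehat M$ is a martingale for all initial points and controls.
\item[(ii)] For each $(t,x)\in[0,T)\times Q^\circ$, let $\mathcal O_{t,x}\subset A$ contain $\mu_\phi(t,x)$. Suppose that for every such $(t,x)$ and every $a\in\mathcal O_{t,x}$, some control with $\lim_{s\downarrow t}a_s=a$ a.s.\ makes $\widehat M$ a martingale. Then $\widehat V=V^\phi$ on $[0,T]\times Q$, and $\widehat q(t,x,a)=q_\phi(t,x,a)$ for all these $(t,x,a)$.
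\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and \eqref{eq:truemart}. For (ii), put
\[
D:=e^{-\beta t}(\widehat V-V^\phi),\qquad p:=e^{-\beta t}(\widehat q-q_\phi).
\]
Under each control in the hypothesis, subtracting \eqref{eq:truemart} shows that
\begin{equation}\label{eq:Dmart}
D(s,X_s)-\int_t^sp(s',X_{s'},a_{s'})\dd s'
\end{equation}
is a martingale on $[t,T)$.

Suppose that $\max D>0$. Let $C_0:=1+\sup|b^\top\nabla\psi+\frac12\Tr[\Sigma\nabla^2\psi]|$ and
\[
\Phi:=D-\varepsilon\psi-\varepsilon C_0(T-t).
\]
For small $\varepsilon>0$, the maximum of $\Phi$ is attained at a point $(t_0,x_0)$ with $t_0<T$. Start from $(t_0,x)$ with $x\in Q^\circ$, and use the control associated with $a=\mu_\phi(t_0,x)$. For $0<\eta<(T-t_0)/2$, \eqref{eq:Dmart} and It\^o's formula for $\psi$ give
\begin{equation}\label{eq:Phi}
\Phi(t_0,x_0)-\Phi(t_0,x)\ge\E\int_{t_0}^{t_0+\eta}p(s,X_s,a_s)\dd s+\varepsilon\eta+\varepsilon\,\E|K|_{t_0+\eta}.
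\end{equation}
On this time range $p$ is bounded, by Theorem~\ref{thm:main}.

If $x_0\in Q^\circ$, take $x=x_0$. The integrand tends to zero as $s\downarrow t_0$. Then \eqref{eq:Phi} gives $0\ge o(\eta)+\varepsilon\eta$, a contradiction.

If $x_0\in\partial Q$, assume by symmetry that its $i$-th coordinate is $0$. Let $M$ be the increment of the martingale part of $X^i$ over $[t_0,t_0+\eta]$. We have $\E M=0$, $\E M^2\ge\kappa\eta$ and $\E M^4\le C\eta^2$. H\"older's inequality therefore gives $\E M^-=\frac12\E|M|\ge c\sqrt\eta$. Since $X^i\ge0$,
\[
\E K^{-,i}_{t_0+\eta}\ge c\sqrt\eta-C\eta-x_i.
\]
The constants do not depend on $x$ or on the control. Letting $x\to x_0$ in \eqref{eq:Phi} gives $0\ge\varepsilon c\sqrt\eta-C\eta$, which is false for small $\eta$.

Thus $D\le0$. Applying the same argument to $(-D,-p)$ gives $D=0$. The integral in \eqref{eq:Dmart} is then a continuous martingale of finite variation, so it vanishes. Dividing by $s-t$ and letting $s\downarrow t$ yields $p(t,x,a)=0$.
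\end{proof}

\begin{remark}
The Neumann penalty and the cosine architecture of \citet{bhl26} are thus not needed to identify the critic from exact martingale conditions. This is consistent with their finding that these devices help in training.
\end{remark}

\section{First-order Accuracy of Sampled Exploratory Dynamics}\label{sec:samp}

In this section we compare the ideal closed loop with the dynamics executed during training. Fix $\phi$ and write $\mu=\mu_\phi$. Let $\mathcal G=\{t_j\}$ be a partition of $[0,T]$ with mesh $h\le1$. Let $(\zeta_j)$ be i.i.d.\ and centered, with $\E|\zeta_j|^2=M_\zeta<\infty$, and independent of $W$ and of the initial state $\xi_0$. The executed state $X$ solves \eqref{eq:rsde} from $\xi_0$ with
\[
a_s=\Pi_A\big(\mu(t_j,X_{t_j})+\sx\zeta_j\big),\qquad s\in[t_j,t_{j+1}),
\]
where $\Pi_A$ is the projection onto $A$. The filtration $(\mathcal F_s)$ contains $\zeta_j$ from time $t_j$ on. Let $\mathcal H_j$ be the information at time $t_j$ before $\zeta_j$ is drawn.

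Write $J_{\mathcal G}$ for the expected discounted reward of this control, and put $J:=\E V^\phi(0,\xi_0)$. Define the exploration variance and the projection bias by
\[
\sv:=\sx^2M_\zeta,\qquad\bias:=\sup_{t,x}\big|\E\,\Pi_A(\mu(t,x)+\sx\zeta_0)-\mu(t,x)\big|.
\]
We always have $\bias\le\sqrt\sv$. If $\mu$ stays at distance at least $\delta_A>0$ from $\R^d\setminus A$, then
\begin{equation}\label{eq:bias}
\bias\le\E\big[\sx|\zeta_0|\one_{\{\sx|\zeta_0|\ge\delta_A\}}\big]\le\sv/\delta_A.
\end{equation}
\citet{bhl26} bound both the $L^2$ state error and the objective error by $C(\sqrt h+\sqrt\sv)$. Section~\ref{sec:ex} shows that Lipschitz assumptions alone cannot give a better order in $h$. We therefore add the following condition.

\begin{assumption}[Smoothness in the Action and Structure of the Policy]\label{as:samp}
The derivatives $\nabla_ab$, $\nabla_a\Sigma$ and $\nabla_ar$ are continuous, and Lipschitz in $(x,a)$ uniformly in $t$. Each component of $\mu$ is the restriction of a difference of two finite convex functions on $\R^{1+n}$.
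\end{assumption}

Differences of convex functions are stable under composition \citep{har59}. The condition on $\mu$ therefore covers feedforward networks with ReLU or smooth activations. Constants in this section do not depend on $\mathcal G$ or $\sx$.

For $s\in[t_j,t_{j+1})$, put
\[
\eta_j:=a_{t_j}-\mu(t_j,X_{t_j}),\qquad\Delta_s:=\mu(s,X_s)-\mu(t_j,X_{t_j}).
\]
By the definitions and \eqref{eq:mom},
\begin{equation}\label{eq:eta}
|\eta_j|\le C,\quad|\E[\eta_j|\mathcal H_j]|\le\bias,\quad\E[|\eta_j|^2|\mathcal H_j]\le\sv,\quad\|\Delta_s\|_{L^4}+\|X_s-X_{t_j}\|_{L^4}\le C\sqrt h.
\end{equation}
Let $F(s,x,a)$ be a scalar function such that $\nabla_aF$ is Lipschitz in $a$ with constant $C\lambda(s)$. Put $G(s,x):=\nabla_aF(s,x,\mu(s,x))$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
F(s,X_s,a_s)-F(s,X_s,\mu(s,X_s))=G(s,X_s)^\top(\eta_j-\Delta_s)+O\big(\lambda(s)(|\eta_j|^2+|\Delta_s|^2)\big).
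\end{equation}
The term that is linear in $\Delta_s$ will be handled by the next lemma.

\begin{lemma}\label{lem:dc}
There are smooth functions $\mu^\varepsilon\to\mu$, uniformly on $[0,T]\times Q$, such that
\[
\mu^\varepsilon(s,X_s)=\mu^\varepsilon(0,\xi_0)+N_s+D_s,
\]
where $N$ is a martingale and $D$ is continuous with total variation process $|D|$. Uniformly in $\varepsilon$,
\[
\|N_s-N_t\|_{L^2}+\big\||D|_s-|D|_t\big\|_{L^2}\le C\sqrt{s-t},\qquad t\le s.
\]
\end{lemma}

\begin{proof}
Mollify the convex functions in Assumption~\ref{as:samp}. It suffices to treat one smooth convex function $\varphi$, with constants depending only on a bound for $\nabla_{t,x}\varphi$ on $[0,T]\times Q$. Apply It\^o's formula to $\varphi(\cdot,X)$ on $[t,s]$. By \eqref{eq:mom}, the increment of $\varphi(\cdot,X)$, the stochastic integral, and the total variations of the first-order and regulator terms are all $O(\sqrt{s-t})$ in $L^2$. The same is then true of the remaining term $\frac12\int_t^s\Tr[\Sigma\nabla^2\varphi]\dd s'$. Its integrand is nonnegative, so it equals its own total variation.
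\end{proof}

\subsection{Pathwise error for uncontrolled volatility}

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{as:samp} hold, and suppose that $\sigma$ does not depend on $a$. Let $X^\phi$ be driven by the same $W$ and $\xi_0$ as $X$. Then
\[
\Big\|\sup_{s\le T}|X_s-X^\phi_s|\Big\|_{L^2}+|J_{\mathcal G}-J|\le C(h+\sv+\bias).
\]
\end{theorem}

\begin{proof}
Let $F$ be a component of $b$ or the function $e^{-\beta s}r$. Then we can take $\lambda=1$, and $G$ is bounded and Lipschitz in $x$. Let $I_t$ be the integral over $[0,t]$ of the left side of \eqref{eq:taylor}. We claim that
\begin{equation}\label{eq:I}
\Big\|\sup_{t\le T}|I_t|\Big\|_{L^2}\le C(h+\sv+\bias).
\end{equation}
The integrand is bounded, so at a cost of $Ch$ we may restrict the supremum to grid times.

Replace $G(s,X_s)$ by $G(s,X_{t_j})$ in \eqref{eq:taylor}. The remainder becomes $O(|\eta_j|^2+|\Delta_s|^2+|X_s-X_{t_j}|^2)$. Its last two terms contribute $O(h)$ in $L^2$. Put $h_j:=t_{j+1}-t_j$. Centering $|\eta_j|^2$ given $\mathcal H_j$ and using \eqref{eq:eta}, we get
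\[
\Big\|\sum_jh_j|\eta_j|^2\Big\|_{L^2}\le T\sv+\Big(\sum_jh_j^2\,\E|\eta_j|^4\Big)^{1/2}\le T\sv+C\sqrt{h\sv}.
\]

The coefficient $\int_{t_j}^{t_{j+1}}G(s,X_{t_j})\dd s$ of $\eta_j$ is $\mathcal H_j$-measurable and bounded by $Ch_j$. By centering and Doob's inequality, the terms linear in $\eta_j$ contribute at most $C(\bias+\sqrt{h\sv})$.

In the terms linear in $\Delta_s$, replace $\Delta_s$ by the increment $N_s-N_{t_j}+D_s-D_{t_j}$ from Lemma~\ref{lem:dc}. The error tends to zero as $\varepsilon\downarrow0$. The variables $\int_{t_j}^{t_{j+1}}G(s,X_{t_j})^\top(N_s-N_{t_j})\dd s$ are martingale differences with second moments at most $Ch_j^3$. They contribute $O(h)$ by Doob's inequality. The contribution of $D$ is bounded pathwise by $Ch|D|_T$. This proves \eqref{eq:I}.

The input of the Skorokhod map for $X$ consists of the closed-loop drift and diffusion evaluated along $X$, plus the vector of the terms $I$ for $b$. Let $\mathcal E(t):=\E\sup_{s\le t}|X_s-X^\phi_s|^2$. The Lipschitz property of the Skorokhod map and Doob's inequality give
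\[
\mathcal E(t)\le C\int_0^t\mathcal E(s)\dd s+C(h+\sv+\bias)^2.
\]
Gronwall's inequality proves the state estimate. The objective estimate follows from it, from \eqref{eq:I} for $e^{-\beta s}r$, and from the Lipschitz continuity of $r$, $\mu$ and $g$.
\end{proof}

\subsection{Objective error for controlled volatility}

When the action enters the volatility, the pathwise estimate fails, as shown in Section~\ref{sec:ex}. The objective error still has first order up to a logarithm. We use the backward equation, as in \citet{tt90} and \citet{joz25}. The usual form of that argument needs four bounded derivatives, which do not exist here in general. The modulus \eqref{eq:est2} replaces them.

\begin{theorem}\label{thm:weak}
Under Assumption~\ref{as:samp},
\[
|J_{\mathcal G}-J|\le C\big(h\log(e+1/h)+\sv+\bias\big).
\]
\end{theorem}

\begin{proof}
Take $F:=e^{-\beta s}q_\phi$ and $\lambda(s):=(T-s)^{-1/2}$. By \eqref{eq:truemart} and \eqref{eq:bell}, $J_{\mathcal G}-J$ is the expected time integral of the left side of \eqref{eq:taylor}. Theorem~\ref{thm:main} gives $|G(s,\cdot)|\le C\lambda(s)$ and
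\[
|G(s,x)-G(s,y)|\le C\varrho(s,|x-y|),\qquad\varrho(s,\delta):=\lambda(s)\omega_1(\delta)+\min\{\delta\lambda(s)^2,\lambda(s)\}.
\]
The function $\varrho$ is nondecreasing in $\delta$, while $\varrho/\delta$ is nonincreasing. This and a direct integration give
\begin{equation}\label{eq:rho}
\varrho(s,\delta)\le(1+\delta/\delta')\varrho(s,\delta'),\qquad\int_0^T\varrho(s,\delta)\dd s\le C\omega_1(\delta).
\end{equation}
Since $\lambda$ is integrable, the remainder in \eqref{eq:taylor} contributes $O(h+\sv)$.

\emph{The term in $\Delta_s$.} By \eqref{eq:eta} and \eqref{eq:rho} with $\delta'=\sqrt h$,
\[
\E\big|(G(s,X_s)-G(s,X_{t_j}))^\top\Delta_s\big|\le C\sqrt h\,\varrho(s,\sqrt h).
\]
The time integral of the right side is at most $C\omega_1(h)$.

For $G(s,X_{t_j})^\top\Delta_s$ we use Lemma~\ref{lem:dc} as before. The martingale part has mean zero. By Fubini's theorem, the other part contributes at most
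\[
C\,\E\int_0^T\Big(\int_t^{(t+h)\wedge T}\lambda(s)\dd s\Big)\dd|D|_t\le Ch\,\E\int_0^T\frac{\dd|D|_t}{\sqrt{T-t+h}}.
\]
Split the last integral over the intervals $\{t:2^lh\le T-t+h<2^{l+1}h\}$, $l\ge0$. Each piece has bounded expectation by Lemma~\ref{lem:dc}, and there are $O(\log(e+1/h))$ pieces. The total is at most $C\omega_1(h)$.

\emph{The term in $\eta_j$.} On $[t_j,t_{j+1}]$, let $\bar X$ solve \eqref{eq:rsde} from $X_{t_j}$ with the constant action $\mu(t_j,X_{t_j})$. The pair $(X_{t_j},\bar X_s)$ is independent of $\zeta_j$. Hence
\[
\big|\E[G(s,\bar X_s)^\top\eta_j]\big|\le C\lambda(s)\bias.
\]
The Lipschitz property of the Skorokhod map and Gronwall's inequality give
\[
\E\big[|X_s-\bar X_s|^2\,\big|\,\mathcal F_{t_j}\big]\le Ch|\eta_j|^2.
\]
Using \eqref{eq:rho} with $\delta'=h$, we obtain
\[
\E\big|(G(s,X_s)-G(s,\bar X_s))^\top\eta_j\big|\le C\varrho(s,h)\,\E\Big[|\eta_j|\Big(1+\frac{|X_s-\bar X_s|}h\Big)\Big]\le C\varrho(s,h)\big(1+h^{-1/2}\sv\big).
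\]
Since $h^{-1/2}\omega_1(h)$ is bounded, the time integral is at most $C(\omega_1(h)+\sv)$. Adding the contributions completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

This section examines the sharpness of the estimates and applies them to reservoir control.

\subsection{Sharpness of the regularity}

In the next three examples, $Q=[0,1]^n$, $b=0$, and nothing depends on the action.

\emph{The factor $(T-t)^{-1/2}$ is necessary.} Let $n=1$, $\sigma=1$, $r=0$ and $g(x)=x$. By \eqref{eq:inter}, $e^{\beta(T-t)}\partial_xV^\phi(t,x)$ is the probability that Brownian motion from $x$ stays in $(0,1)$ for time $T-t$. It vanishes at $x=0$. As $t\uparrow T$, it is bounded below at $x=\sqrt{T-t}$. Thus $\|\partial_x^2V^\phi(t)\|_\infty\ge c(T-t)^{-1/2}$.

\emph{The logarithm in \eqref{eq:est2} is necessary.} This is the classical interior example. Let $n=2$ and $\Sigma=I$, and let $y$ be the coordinate centered at the midpoint of $Q$. Put
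\[
u:=\chi(y)(y_1^3-3y_1y_2^2)\log|y|,
\]
where $\chi$ is a smooth cutoff supported in $Q^\circ$ and equal to $1$ near $y=0$. Near that point $\Delta u=6(y_1^3-3y_1y_2^2)/|y|^2$, which is Lipschitz. The data $r=\beta u-\frac12\Delta u$ and $g=u$ are therefore admissible, and they give $V^\phi=u$. However, $\partial_1^2u(y_1,0)=6y_1\log|y_1|+5y_1$ for small $y_1$.

\emph{The corners limit Proposition~\ref{prop:model} to three derivatives.} Let $n=2$, $\Sigma_{11}=\Sigma_{22}=1$, $\Sigma_{12}=\rho\in(0,1)$, $r=0$ and $g(x)=x_1x_2$. Fix $t<T$. By \eqref{eq:inter}, $\partial_{12}V^\phi(t,\cdot)$ is a positive multiple of the probability of survival in $Q^\circ$. It therefore dominates a positive multiple of the principal Dirichlet eigenfunction of $\Tr[\Sigma\nabla^2]$, which is positive and superharmonic for this operator.

The map $\Sigma^{-1/2}$ sends the corner at the origin to a wedge of opening $\arccos(-\rho)$. The positive homogeneous harmonic function that vanishes on the sides and at the vertex of this wedge has degree
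\[
p=\pi/\arccos(-\rho)\in(1,2).
\]
Hopf's lemma and comparison in a small sector give $\partial_{12}V^\phi(t,(\delta,\delta))\ge c\delta^p$ for small $\delta$.

On the other hand, $\partial_{12}V^\phi$ vanishes on both edges. If $V^\phi(t,\cdot)\in C^{3,\varepsilon}(Q)$, then the gradient of $\partial_{12}V^\phi$ vanishes at the origin, so $\partial_{12}V^\phi=O(|x|^{1+\varepsilon})$. This is impossible for $\varepsilon>p-1$. Thus $V^\phi(t,\cdot)\notin C^4(Q)$. Since $p\to1$ as $\rho\to1$, no H\"older exponent for the third derivatives works for all correlations.

\subsection{Sharpness of the sampling rates}

Let $Q=[0,1]$, $A=[-1,1]$, $b=g=0$, $\sigma=1$ and $\xi_0=1/2$. Take a uniform grid, symmetric signs $\zeta_j=\pm1$ and $\sx\le1$. Each term in Theorem~\ref{thm:strong} is needed:
\begin{itemize}
\item For $r=a$, $\mu=t/T$ and $\sx=0$, the objective error has order $h$.
\item For $r=a^2$ and $\mu=0$, it has order $\sv$, while $\bias=0$.
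\item For $r=a$ and $\mu=1$, it has order $\bias=\sx/2$.
\end{itemize}
Smoothness in the action cannot be dropped. For $r=|a-x|$, $\mu=x$ and $\sx=0$, the error is $\E\sum_j\int_{t_j}^{t_{j+1}}e^{-\beta s}|X_s-X_{t_j}|\dd s$, which has order $\sqrt h$.

Finally, replace the volatility by $\sigma=2+a$ and take $\mu=0$. It\^o's isometry, applied up to the first time that either process reaches the boundary, shows that the $L^2$ pathwise error is at least $c\sqrt\sv$. The pathwise bound of Theorem~\ref{thm:strong} therefore does not extend to controlled volatility. We do not know whether the logarithm in Theorem~\ref{thm:weak} can be removed.

\subsection{Reservoir regulation}

The reservoir models of \citet[Section~6]{bhl26} have constant volatility, a drift that is affine in the action, and rewards that are smooth on $Q$. Their actors are smooth networks with a scaled $\tanh$ output, so each fixed actor stays away from $\partial A$. By Theorem~\ref{thm:strong} and \eqref{eq:bias}, both the $L^2$ trajectory error and the objective error in these models are $O(h+\sx^2)$, in place of $O(h^{1/2}+\sx)$.

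\end{document}
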